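# Can One Agent Lead the Pack? Feedback Sampling and Its Price in Unified Distributed SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

In Unified Distributed SGD (UD-SGD), each agent decides how to sample its own data. Hu, Ma and Eun showed that Markovian sampling strategies contribute additively to the limiting covariance, so one agent can remove at most its own share of the error. We ask what one agent can do if it consults its own model when ordering its samples. The update rule, the step size $\gamma_n\asymp n^{-a}$ with $a\in(1/2,1)$, the network and all other agents stay unchanged. For strongly convex objectives, this agent can reduce the error of *every* agent's last iterate from order $n^{-a/2}$ to order $n^{-1/2}$, with the optimal covariance. This is possible exactly when its baseline asymptotic covariance matrix is nonsingular. We also determine the exact trade-off between the error of the network and the agent's own sampling variance. At the optimum, its asymptotic covariance must equal the sum of those of all other agents. Measured by sampling efficiency, the best leader is the worst-performing agent.

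## 1 Introduction

In distributed learning, $N\ge2$ agents minimize $f(\theta)=\frac1N\sum_i f_i(\theta)$ over $\mathbb R^d$ without pooling their data. Agent $i$ owns a finite dataset $\mathcal X_i$, and $f_i(\theta)=\mathbb E_{X\sim\pi_i}F_i(\theta,X)$. Hu, Ma and Eun [1] treat decentralized SGD, local SGD and their variants as one scheme, UD-SGD:

$$
\begin{aligned}
\textit{Local update:}\quad&\theta^i_{n+1/2}=\theta^i_n-\gamma_n\nabla F_i(\theta^i_n,X^i_n),\\
\textit{Aggregation:}\quad&\theta^i_{n+1}=\textstyle\sum_j w_n(i,j)\,\theta^j_{n+1/2}.
\end{aligned}\tag{1}
$$

Here $n\ge1$, the matrix $W_n=[w_n(i,j)]$ is doubly stochastic, and $X^i_n$ is the sample used by agent $i$. We write $\theta_n=\frac1N\sum_i\theta^i_n$ for the average model, $\theta^*$ for the minimizer, and $H=\nabla^2f(\theta^*)$.

**Additive Effect of Sampling Strategies:** Suppose the agents run independent ergodic Markov chains and $\gamma_n\asymp n^{-a}$ with $a\in(1/2,1)$. The central limit theorem (CLT) of [1] states that

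$$
\gamma_n^{-1/2}(\theta_n-\theta^*)\Rightarrow\mathcal N\Big(0,\ \frac1{N^2}\sum_{i=1}^N\int_0^\infty e^{-Ht}U_ie^{-Ht}\,dt\Big),\tag{2}
$$

where $U_i$ is the asymptotic covariance matrix of agent $i$'s sampler. Since many agents cannot change how they sample, [1] proposes giving very efficient samplers to the few who can. Formula (2) also caps the benefit. Among $N$ similar agents, one perfect sampler removes a fraction $1/N$ of the covariance and leaves the rate unchanged.

**Oblivious vs Feedback Sampling:** In (2), as in other sharp analyses of distributed SGD [5, 6], the samplers ignore the models. The same is true of shuffling and non-backtracking walks [2], and of self-repellent walks [3, 4], which respond only to their own visit counts. Yet the model held by an agent carries the noise of the whole network. *How much can one agent improve the network by using that model to order its samples, and what does this do to its own sampling efficiency?*

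Sample order is known to influence training. GraB [7] and its distributed version [8] balance gradients across an epoch, with all workers taking part in the latter. Ordering attacks [9] and iterative machine teaching [10] steer a learner by controlling its entire data stream. A node that abandons the update rule can also steer a network [11]. Our agent obeys (1), controls one of $N$ streams, and does not know $\theta^*$.

*Table 1: Ways of improving SGD through sampling.*

| Reference | Who adapts | Information used | Effect |
|---|---|---|---|
| [1, 2] | any agents | recent samples | reduces their own noise |
| [3, 4] | a single walker | visit counts | reduces its own noise |
| [7, 8] | all workers | past gradients | balances their joint noise |
| [10] | the only data source | model and target | steers to a known target |
| This work | one agent out of $N$ | own model and gradients | offsets the others' noise |

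**Rationale for Studying the Last Iterate:** Polyak–Ruppert averaging [1, 12] already yields an estimator with error of order $n^{-1/2}$. It does not improve the models on which the agents are running. We study those models, in a system where the other agents change nothing.

**Our Contributions:**

- We construct *anchored sampling*, under which one agent brings every agent's last iterate to the rate $n^{-1/2}$, with the optimal covariance for a suitable gain (Theorem 3.3). It respects the agent's data graph and target distribution. It needs no extra messages or gradient evaluations.
- We show that its condition $U_1\succ0$ is necessary for any improvement in rate (Proposition 3.4).
- We show that anchored sampling is optimal among all strategies that sample fairly and have no exact knowledge of the other agents' chains. This includes strategies that observe the entire past of the network (Theorem 3.5).
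- We deduce that an optimal leader must have asymptotic covariance $\sum_{j\ge2}U_j$. Among similar agents, a leader that attains the faster rate while sampling as efficiently as its peers loses the speedup in $N$ (Corollary 3.6).

## 2 Preliminaries

**Basic Notations:** The symbol $\|\cdot\|$ is the Euclidean or spectral norm, and $\|Y\|_2=(\mathbb E\|Y\|^2)^{1/2}$. The Loewner order is $\succeq$. We set $J=\mathbf 1\mathbf 1^T/N$ and $\Delta_n=\theta_n-\theta^*$.

**Asymptotic Covariance Matrix:** Each agent has an ergodic transition matrix $P_i$ on $\mathcal X_i$ with stationary distribution $\pi_i$. Put $g_i(x)=\nabla F_i(\theta^*,x)-\nabla f_i(\theta^*)$. For a chain $\{X_s\}$ driven by $P_i$,

$$
U_i=\lim_{n\to\infty}\frac1n\,\mathbb E\Big[\Big(\sum_{s<n}g_i(X_s)\Big)\Big(\sum_{s<n}g_i(X_s)\Big)^T\Big].\tag{3}
$$

**Model Description:** Agent 1 is the *leader*. The others are *followers*, and they sample with the kernels $P=(P_2,\dots,P_N)$. The initial models and the followers' first samples are fixed.

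The leader may follow any *admissible* path, meaning one whose transitions all have positive probability under $P_1$. Let $\mathcal F_n$ be generated by an independent random seed and by all samples and matrices before time $n$. A *strategy* is a fixed rule that chooses $X^1_n$ admissibly from this information. The accumulated noise of the followers and of the leader is

$$
S_n=\frac1N\sum_{s<n}\sum_{j\ge2}g_j(X^j_s),\qquad D_n=\frac1N\sum_{s<n}g_1(X^1_s).
$$

The following assumptions hold throughout.

**Assumption 2.1 (Regularity).** Each $F_i(\cdot,x)$ is $C^2$ with $L$-Lipschitz gradient, and $f$ is $\mu$-strongly convex.

**Assumption 2.2 (Followers).** The followers' chains are independent, and $U:=N^{-2}\sum_{j\ge2}U_j\succ0$.

**Assumption 2.3 (Step size).** $\gamma_n=\gamma_\star n^{-a}$ with $\gamma_\star>0$ and $a\in(1/2,1)$.

**Assumption 2.4 (Stability).** All $\theta^i_n$ stay in a fixed ball, whatever the samples and matrices.

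This holds whenever every $F_i(\cdot,x)$ is $\mu'$-strongly convex, as in regularized logistic regression. Indeed, $\|\theta-\gamma\nabla F_i(\theta,x)\|\le(1-\gamma\mu')\|\theta\|+\gamma\|\nabla F_i(0,x)\|$ for $\gamma\le1/L$, and aggregation does not increase $\max_i\|\theta^i\|$.

**Assumption 2.5 (Communication).** The matrices $W_n$ are independent of each other and of the followers' chains. They equal $I$ except at deterministic times $n_1<n_2<\cdots$, which satisfy $n_{l+1}-n_l=n_l^{o(1)}$ and $\|\mathbb E[W_{n_l}^TW_{n_l}]-J\|\le C_1<1$.

This is the contraction condition of [1]. It allows bounded and logarithmically growing communication intervals.

**Definition 2.6 (Fairness).** A strategy is *fair* if there is $b\in(0,a-\frac12)$ with the following property. For every $\varepsilon>0$, the leader's empirical distribution on $[n,n+\lceil n^b\rceil)$ is within $\varepsilon$ of $\pi_1$ with probability $1-O(n^{-2})$, uniformly over follower kernels near $P$.

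Ergodic chains with stationary distribution $\pi_1$ are fair. So is shuffling, when it is admissible and $\pi_1$ is uniform. Here and below, kernels near $P$ have the same zero entries as $P$.

**Definition 2.7 (Attained pair).** A strategy *attains* $(V,\Sigma)$ if

$$
n\,\mathbb E[\Delta_n\Delta_n^T]\to V,\qquad n^{-1}\mathbb E[D_nD_n^T]\to\Sigma
$$

along every sequence of follower kernels $P^{(n)}=P+O(n^{-1/2})$. At index $n$, the expectation, $f$ and $\theta^*$ are those of $P^{(n)}$.

By (3), $N^2\Sigma$ is the asymptotic covariance matrix of the leader's sampler. Stability under $n^{-1/2}$ perturbations is the usual regularity requirement of estimation theory. It excludes strategies that have $\theta^*$ built in.

## 3 Asymptotic Analysis of UD-SGD with a Leader

**Anchored Sampling:** Let $\Gamma(\theta)$ be the matrix with columns $N^{-1}\nabla F_1(\theta,x)$, $x\in\mathcal X_1$. Shifting the leader's visit frequencies from $\pi_1$ to $\pi_1+\delta$ shifts the average gradient of the network by $\Gamma(\theta)\delta$. The next lemma, proved in Appendix A, identifies the available shifts.

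**Lemma 3.1.** *There are a subspace $\mathcal T\subset\mathbb R^{\mathcal X_1}$ and constants $\rho_0,C>0$, depending only on $P_1$, such that:*

1. *For $\delta\in\mathcal T$ with $\|\delta\|\le\rho_0$ and any $\ell\ge1$, every state has an admissible $\ell$-step continuation whose visit counts are within $C$ of $\ell(\pi_1+\delta)$.*
2. *$\Gamma(\theta^*)\mathcal T=\operatorname{range}(U_1)$.*
3. *If $U_1w=0$, then $w^TD_n$ is bounded uniformly over $n$ and all admissible paths.*

Fix $b\in(0,a-\frac12)$ and divide time into blocks $[t_k,t_{k+1})$, where

$$
t_1=1,\quad \ell_k=\lceil t_k^b\rceil,\quad t_{k+1}=t_k+\ell_k,\quad h_k=\gamma_{t_k}\ell_k,\quad\beta_k=\ell_k/t_{k+1}.\tag{4}
$$

Note that $\beta_k=O(h_k)$ and $h_k=o(t_k^{-1/2})$. Let $\hat\pi^i_k$ be the empirical distribution of agent $i$ in block $k$, and set $\rho_k=\rho_0/\log(t_k+2)$. Let column $x$ of $\hat\Gamma_k$ be $N^{-1}$ times the last gradient the leader computed at $x$ before time $t_k$, or zero if there is none.

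The leader fixes a gain $G\in\mathbb R^{d\times d}$ and keeps an *anchor* $z_k$, starting from $z_1=\theta^1_1$. Unless it is resting, it does the following in block $k$.

1. Find the least-norm $\delta_k\in\mathcal T$ with $h_k\hat\Gamma_k\delta_k=\theta^1_{t_k}-z_k$.
2. If it exists and $\|\delta_k\|\le\rho_k$, the block is *active*. Follow the path of Lemma 3.1 for $\delta_k$, and then set
$$
y_k=\frac{\theta^1_{t_k}-\theta^1_{t_{k+1}}}{h_k}-\hat\Gamma_k(\hat\pi^1_k-\pi_1),\qquad z_{k+1}=z_k-\beta_kGy_k.\tag{5}
$$
3. Otherwise, *rest*. Follow the paths for $\delta=0$ until the first block $k'$ with $t_{k'}\ge2t_k$, and resume there with $z_{k'}=\theta^1_{t_{k'}}$.

Step 1 pushes the network back to the anchor. After the leader subtracts its own push, the remaining motion $y_k$ is a noisy measurement of the global gradient. The anchor thus performs a classical matrix-gain stochastic approximation [13] with step size $1/n$. The return to a slowly moving point resembles Lookahead [14], although no model is overwritten here.

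Call $G$ *stable* if every eigenvalue of $K=HG$ has real part greater than $1/2$. For stable $G$, define $\Sigma_G\succ0$ and $V_G$ by

$$
(K-\tfrac12I)\Sigma_G+\Sigma_G(K-\tfrac12I)^T=U,\qquad V_G=G\Sigma_GG^T.\tag{6}
$$

**Almost Sure Convergence:** Resting is needed only during a transient.

**Theorem 3.2.** *Let $U_1\succ0$ and let $G$ be stable. Anchored sampling is fair. Almost surely, the leader rests finitely often and $\theta^i_n\to\theta^*$ for every $i$.*

**Central Limit Theorem:** The next result gives the rate and both covariances.

**Theorem 3.3.** *Under the conditions of Theorem 3.2, anchored sampling attains $(V_G,\Sigma_G)$, and for every agent $i$,*

$$
\sqrt n\,(\theta^i_n-\theta^*)\Rightarrow\mathcal N(0,V_G).
$$

*For $G=H^{-1}$, we have $V_G=H^{-1}UH^{-1}$ and $\Sigma_G=U$.*

The proofs are in Appendices C and D. The limit does not depend on $a$, $\gamma_\star$ or the communication pattern.

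*Remark 1.* The gain $G=cI$ is stable for every $c>1/(2\mu)$, so the faster rate needs only a lower bound on the curvature. Expanding (6) gives

$$
HV_GH=K\Sigma_GK^T=U+(K-I)\Sigma_G(K-I)^T.\tag{7}
$$

Hence a gain with $\|HG-I\|\le\varepsilon$ is within $O(\varepsilon^2)$ of the optimal covariance.

For an i.i.d. baseline, $U_1\succ0$ says that the leader's gradients at $\theta^*$ do not lie in an affine hyperplane. This condition cannot be dropped, as Appendix E shows.

**Proposition 3.4.** *If $U_1$ is singular, then every strategy satisfies $\limsup_n\gamma_n^{-1}\mathbb E\|\Delta_n\|^2>0$.*

**Impact of the Leader's Sampling Efficiency:** Anchored sampling uses only local information. Observing the whole network gives no advantage.

**Theorem 3.5.** *If a fair strategy attains $(V,\Sigma)$, then there is a stable gain $G$ with*

$$
\Sigma=\Sigma_G\qquad\text{and}\qquad V\succeq V_G.
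$$

The proof is in Appendix F. It uses the least favorable perturbation of a Markov kernel [15] and the averaging idea behind the van Trees inequality [16]. These tools alone give a Cramér–Rao bound. The dependence on $\Sigma$ comes from a conservation law for the sampling noise (Lemma B.3).

**Corollary 3.6.** *Let a fair strategy attain $(V,\Sigma)$.*

1. *We have $V\succeq H^{-1}UH^{-1}$, and equality forces $N^2\Sigma=\sum_{j\ge2}U_j$.*
2. *We have $\Sigma\succ0$, and for every $w\ne0$,*
$$
w^THVHw\ \ge\ \frac{(w^TUw+w^T\Sigma w)^2}{4\,w^T\Sigma w}.\tag{8}
$$
*Anchored sampling with $G=cH^{-1}$, $c>1/2$, gives equality for all $w$.*
3. *If $U_j=U_0$ for all followers and $N^2\Sigma\preceq U_0$, then $V\succeq\frac14H^{-1}U_0H^{-1}$. The unconstrained optimum is $\frac{N-1}{N^2}H^{-1}U_0H^{-1}$.*

*Proof.* Take $G$ from Theorem 3.5. Part 1 follows from (7), since equality forces $K=I$ and hence $\Sigma=U$.

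For part 2, (6) gives $2w^TK\Sigma w=w^T(U+\Sigma)w$. By Cauchy–Schwarz, $(w^TK\Sigma w)^2\le(w^TK\Sigma K^Tw)(w^T\Sigma w)$, with equality when $K=cI$. Now use (7).

For part 3, the right side of (8) decreases in $w^T\Sigma w$ on $(0,w^TUw]$. Substitute $w^T\Sigma w=N^{-2}w^TU_0w$ and $U=(N-1)N^{-2}U_0$. ∎

Among Markovian strategies, a more efficient sampler always helps [1, Corollary 3.4]. With feedback, a zero-variance sampler attains no finite $V$, and the optimal leader has a covariance at least as large as that of every follower.

## 4 A Worked Example

Take $d=1$, $H=1$, $N=100$, $U_i=1$ and $\gamma_n=n^{-2/3}$. Table 2 evaluates (2) and (6). Its entries are asymptotic values, not simulations.

*Table 2: Changing one agent out of one hundred.*

| Leader's strategy | Leader's asymptotic variance | Variance of the normal approximation to $\theta_n$ |
|---|---|---|
| Baseline chain | $1$ | $0.005\,n^{-2/3}$ |
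| Limit $U_1\to0$ in (2) | $0$ | $0.00495\,n^{-2/3}$ |
| Anchored, $G=50$ | $1$ | $0.25\,n^{-1}$ |
| Anchored, $G=5$ | $11$ | $0.0275\,n^{-1}$ |
| Anchored, $G=1$ | $99$ | $0.0099\,n^{-1}$ |

A perfect Markovian sampler saves one percent, while feedback changes the exponent. Each of the last three rows is optimal for its sampling variance.

## 5 Conclusion

The additive law of UD-SGD relies on samplers that ignore the model. One agent using feedback can give the whole network the optimal rate and covariance, and (6) describes exactly what this costs in sampling variance. Natural next questions are learning the optimal gain online, and coalitions whose members have singular $U_i$ but a nonsingular sum.

## A Proof of Lemma 3.1

Fix $o\in\mathcal X_1$. An *excursion* $c$ is an admissible path from $o$ up to, but excluding, its first return to $o$. Let $|c|$ be its length and $\nu(c)$ its vector of visit counts. Put $\psi(c)=\nu(c)-|c|\pi_1$, and let $\mathcal T$ be the span of all $\psi(c)$.

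Under $P_1$, every excursion has positive probability. The regeneration formulas for the stationary distribution and the asymptotic covariance [17, Chapters 10 and 17] read

$$
\mathbb E\,\psi(c)=0,\qquad U_1=N^2\pi_1(o)\,\Gamma(\theta^*)\,\mathbb E[\psi(c)\psi(c)^T]\,\Gamma(\theta^*)^T.
$$

The second formula gives part 2. If $U_1w=0$, it also shows that $w^Tg_1$ sums to zero over every excursion. Any admissible path becomes a concatenation of excursions after adding a prefix and a suffix of bounded length. This gives part 3.

By the first formula, no nonzero linear functional on $\mathcal T$ is nonnegative on all $\psi(c)$. These vectors therefore generate $\mathcal T$ as a convex cone, and finitely many of them, $\psi(c_1),\dots,\psi(c_q)$, suffice. Writing $-\sum_j\psi(c_j)$ as a nonnegative combination yields $\alpha_j>0$ with $\sum_j\alpha_j\psi(c_j)=0$. Normalize so that $\sum_j\alpha_j|c_j|=1$. Then $\pi_1=\sum_j\alpha_j\nu(c_j)$.

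Write $\delta=\sum_jd_j\psi(c_j)$ with coefficients linear in $\delta$. Then

$$
\pi_1+\delta=\sum_j\alpha'_j\nu(c_j),\qquad \alpha'_j=\Big(1-\sum_id_i|c_i|\Big)\alpha_j+d_j.
$$

Here $\sum_j\alpha'_j|c_j|=1$, and all $\alpha'_j$ are positive when $\delta$ is small. Walk to $o$ by a shortest path and traverse each $c_j$ exactly $\lfloor\ell\alpha'_j\rfloor$ times. The result has length $\ell+O(1)$. Truncating or extending it to length $\ell$ proves part 1. ∎

## B Estimates for General Strategies

Let $\mathcal U$ be a small compact neighborhood of $P$, shrunk when necessary. On $\mathcal U$, the chains mix at a uniform geometric rate, the $\pi_j$ are smooth functions of the kernel, and $\frac\mu2I\preceq\nabla^2f\preceq LI$. By the implicit function theorem, $\theta^*$ is $C^1$ in the kernel. The matrices $H$ and $U$ are continuous in it.

All quantities refer to the kernel in force. Constants $C,c$ and the symbols $O,o$ are deterministic and uniform over $\mathcal U$. On a ball containing all iterates and minimizers, the gradients are bounded and the Hessians have a common modulus of continuity $\omega$.

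For $j\ge2$, let $\varphi_j=(I-P_j+\mathbf 1\pi_j^T)^{-1}g_j$, which solves the Poisson equation $\varphi_j-P_j\varphi_j=g_j$. Put

$$
e_j(x,y)=\varphi_j(y)-P_j\varphi_j(x),\qquad M_n=\frac1N\sum_{2\le s<n}\sum_{j\ge2}e_j(X^j_{s-1},X^j_s).
$$

Then $M_n$ is an $\mathcal F_n$-martingale with bounded increments, and $U_j=\sum_{x,y}\pi_j(x)P_j(x,y)e_j(x,y)e_j(x,y)^T$. Telescoping and independence give

$$
\|S_n-M_n\|\le C,\qquad\mathbb E[(M_{n+1}-M_n)(M_{n+1}-M_n)^T]=U+O(e^{-cn}).\tag{9}
$$

Use the blocks (4) with any $b\in(0,a-\frac12)$. Let $\mathcal E_m$ be the event that

$$
\max_i\|\theta^i_n-\theta_n\|\le\gamma_nn^{b/2}\ \text{ for all }n\ge m,\qquad\max_{j\ge2}\|\hat\pi^j_k-\pi_j\|\le t_k^{-b/4}\ \text{ for all }t_k\ge m.
$$

**Lemma B.1.** *For every strategy and every $p>0$, $\mathbb P(\mathcal E_m^c)=O(m^{-p})$.*

*Proof.* Apply the Poisson decomposition to the indicator of each state. By Azuma's inequality, the second condition fails in block $k$ with probability at most $C\exp(-ct_k^{b/2})$.

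For the first condition, let $r=\lceil n^{b/4}\rceil$ and $\Phi=W_{n-1}\cdots W_{n-r}(I-J)$. For large $n$, the window $[n-r,n)$ contains at least $n^{b/8}$ aggregations. Each multiplies the expected squared norm of a vector orthogonal to $\mathbf 1$ by at most $C_1$. Hence $\|\Phi\|\le1/n$ except with probability $Nn^2C_1^{n^{b/8}}$.

When $\|\Phi\|\le1/n$, unrolling (1) over the window bounds the consensus error by $C/n+Cr\gamma_n$. This is at most $\gamma_nn^{b/2}$ for large $n$. A union bound finishes the proof. ∎

**Lemma B.2.** *Let $u_k=\Gamma(\theta_{t_k})(\hat\pi^1_k-\pi_1)$. For large $m$, on $\mathcal E_m$ and for $t_k\ge m$,*

$$
\frac{\theta_{t_k}-\theta_{t_{k+1}}}{h_k}-u_k=\nabla f(\theta_{t_k})+O(t_k^{-b/4}),\tag{10}
$$

$$
\frac{\theta_{t_k}-\theta_{t_{k+1}}}{h_k}-u_k=H\Delta_{t_k}+\frac{S_{t_{k+1}}-S_{t_k}}{\ell_k}+r_k,\tag{11}
$$

*where $\|r_k\|\le C\big(\omega(\|\Delta_{t_k}\|)+t_k^{-b/4}\big)\|\Delta_{t_k}\|+Ch_k$. Moreover, for $t_k\ge2m$,*

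$$
\|\Delta_{t_k}\|\le C\max_{j:\ t_k/2\le t_j<t_k}\|\hat\pi^1_j-\pi_1\|+Ct_k^{-b/4}.\tag{12}
$$

*Proof.* Averaging (1) gives $\theta_{n+1}=\theta_n-\frac{\gamma_n}N\sum_i\nabla F_i(\theta^i_n,X^i_n)$. Within block $k$, we have $\theta^i_n=\theta_{t_k}+O(h_k)$ and $\gamma_n/\gamma_{t_k}=1+O(h_k)$. The left side of (10) therefore equals

$$
\nabla f(\theta_{t_k})+\frac1N\sum_{j\ge2}\sum_x(\hat\pi^j_k-\pi_j)(x)\nabla F_j(\theta_{t_k},x)+O(h_k).
$$

The double sum is $O(t_k^{-b/4})$, which gives (10). Replacing $\theta_{t_k}$ by $\theta^*$ in that term costs $O(t_k^{-b/4}\|\Delta_{t_k}\|)$ and turns it into $(S_{t_{k+1}}-S_{t_k})/\ell_k$. Taylor expansion of $\nabla f$ gives (11).

By (10) and strong convexity,

$$
\|\Delta_{t_{j+1}}\|\le(1-\mu h_j/2)\|\Delta_{t_j}\|+Ch_j\big(\|\hat\pi^1_j-\pi_1\|+t_j^{-b/4}\big).
$$

Iterate over $t_k/2\le t_j<t_k$. The $h_j$ in this range sum to at least $ct_k^{1-a}$, which gives (12). ∎

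The next lemma is the conservation law. Any follower noise that the leader does not offset appears as accumulated model error.

**Lemma B.3.** *Let $Z_n=M_n+H\sum_{s<n}\Delta_s$ and $B_n=\max_{s\le n}\sqrt s\,\|\Delta_s\|_2$. For a fair strategy,*

$$
\|D_n+Z_n\|_2\le o(\sqrt n)\,(1+B_n).
$$

*Proof.* Take $b$ from Definition 2.6, and define $\tilde r_k$ by

$$
\frac{\Delta_{t_k}-\Delta_{t_{k+1}}}{\gamma_{t_k}}=H\sum_{s=t_k}^{t_{k+1}-1}\Delta_s+(S+D)_{t_{k+1}}-(S+D)_{t_k}+\ell_k\tilde r_k.\tag{13}
$$

All other terms are $O(\ell_k)$, so $\tilde r_k$ is bounded. We also have

$$
u_k=(D_{t_{k+1}}-D_{t_k})/\ell_k+O\big(\|\hat\pi^1_k-\pi_1\|\,\|\Delta_{t_k}\|\big).
$$

Fix $\varepsilon>0$. There are $O(t_k^{1-b})$ blocks with $t_k/2\le t_j\le t_k$. By fairness and Lemma B.1, outside an event of probability $o(1/t_k)$, all of them satisfy $\|\hat\pi^1_j-\pi_1\|\le\varepsilon$ and $\mathcal E_{\lfloor t_k/2\rfloor}$ holds. For large $k$, (11) and (12) then give

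$$
\|\tilde r_k\|\le C(\varepsilon+\omega(C\varepsilon))\|\Delta_{t_k}\|+Ch_k.
$$

Since $\varepsilon$ is arbitrary, $\|\tilde r_k\|_2\le o(t_k^{-1/2})(1+B_n)$ for $t_k\le n$.

Sum (13) over the blocks completed by time $n$. The remainders contribute $o(\sqrt n)(1+B_n)$ in $L^2$. By summation by parts, the left side has $L^2$ norm at most

$$
CB_n\Big(n^{a-1/2}+\sum_{s\le n}s^{a-3/2}\Big)=O(n^{a-1/2})B_n=o(\sqrt n)B_n.
$$

The incomplete block contributes $O(n^b)$, and (9) replaces $S_n$ by $M_n$. ∎

## C Proof of Theorem 3.2

Under anchored sampling, $\|\hat\pi^1_k-\pi_1\|\le\rho_k+C/\ell_k$ on every path. This gives fairness with any exponent in $(b,a-\frac12)$. By (12), on $\mathcal E_m$,

$$
\|\Delta_{t_k}\|\le C/\log t_k\qquad(t_k\ge2m).\tag{14}
$$

The events $\mathcal E_m$ increase to an event of probability one, and in block $k$ they give $\theta^i_n=\theta_{t_k}+O(h_k)$. Hence $\theta^i_n\to\theta^*$ almost surely. Lemma C.1 below completes the proof.

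We first record a contraction estimate. The matrices $GH$ and $HG$ have the same eigenvalues. Fix $\frac12<\kappa<\kappa'<1$ with $\kappa'$ below all their real parts. Lyapunov's theorem gives a Euclidean norm $|\cdot|$ with $|I-\beta A|\le1-\kappa'\beta$ for all small $\beta>0$ and all $A$ near $GH$. Since $1-\beta_k=t_k/t_{k+1}$, iteration shows for $0\le p<\kappa$ and $v\ge0$ that

$$
\phi_{k+1}\le(1-\beta_k)^\kappa\phi_k+v\beta_kt_k^{-p}\ \ (k\ge k_0)\quad\Longrightarrow\quad\phi_k\le(t_{k_0}/t_k)^\kappa\phi_{k_0}+Cvt_k^{-p}.\tag{15}
$$

Next, work on $\mathcal E_m$ with $m$ large and $t_k\ge2m$. The leader visited every state in block $k-1$, so $\hat\Gamma_k=\Gamma(\theta_{t_k})+O(h_k)$. By (14) and Lemma 3.1, $\hat\Gamma_k$ maps $\mathcal T$ onto $\mathbb R^d$ with a uniformly bounded right inverse.

Put $q_k=(\theta^1_{t_k}-\theta_{t_k})/\gamma_{t_k}-(S_{t_k}-M_{t_k})$, which is $O(t_k^{b/2})$. In an active block, (10) and (11) give

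$$
y_k=\nabla f(\theta_{t_k})+O(t_k^{-b/4}),\tag{16}
$$

$$
y_k=H\Delta_{t_k}+\frac{M_{t_{k+1}}-M_{t_k}+q_k-q_{k+1}}{\ell_k}+r_k+O(h_k).\tag{17}
$$

Here we used $\gamma_{t_{k+1}}/\gamma_{t_k}=1+O(\ell_k/t_k)$ and $t_k^{b/2-1}=O(h_k)$. Step 1 of the rule also gives $z_k=\theta_{t_k}+O(h_k)$ in an active block.

**Lemma C.1.** *For large $m$, on $\mathcal E_m$, every block with $t_k\ge m^3$ is active.*

*Proof.* Suppose blocks $k_0,\dots,k$ are active and $t_{k_0}\ge2m$. Write $\nabla f(\theta_{t_j})=H_j\Delta_{t_j}$, where $H_j$ is the averaged Hessian along the segment. By (14), $H_j$ is close to $H$. By (5) and (16),

$$
z_{j+1}-\theta^*=(I-\beta_jGH_j)(z_j-\theta^*)+O(\beta_jt_j^{-b/4}).
$$

Step 1 and (5) also give $\theta^1_{t_{k+1}}=z_k-h_ky_k+O(h_k/\ell_k)$, so

$$
\theta^1_{t_{k+1}}-z_{k+1}=(\beta_kG-h_kI)y_k+O(h_k/\ell_k).
$$

Thus $\delta_{k+1}$ exists, and (15) and (16) yield

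$$
\|\delta_{k+1}\|\le C(\|y_k\|+1/\ell_k)\le C(t_{k_0}/t_k)^{1/2}\|z_{k_0}-\theta^*\|+Ct_k^{-b/4}.\tag{18}
$$

Suppose first that a rest ends at a block $k_0$ with $t_{k_0}\ge2m$. That block is active, with $\delta_{k_0}=0$. The rest covered all blocks starting in $[t_{k_0}/2,t_{k_0})$, so (12) gives $\|z_{k_0}-\theta^*\|\le Ct_{k_0}^{-b/4}$. Then (18) is at most $Ct_k^{-b/4}<\rho_{k+1}$. By induction, the leader never rests again.

Now let $k_1$ be the first block with $t_{k_1}\ge2m$. If the leader rests in this block, the rest ends by time $3t_{k_1}$, and the previous paragraph applies. Otherwise, apply (18) with $k_0=k_1$. Its right side is at most $Ct_k^{-b/4}$ once $t_k\ge t_{k_1}^2$. So the next rest, if any, begins by time $2t_{k_1}^2$. It ends before $m^3$ and is the last. ∎

## D Proof of Theorem 3.3

### D.1 A linear recursion

Define $\zeta_1=0$ and

$$
\zeta_{k+1}=(I-\beta_kGH)\zeta_k-G\,\frac{M_{t_{k+1}}-M_{t_k}}{t_{k+1}},\qquad\chi_k=\frac1{t_k}\Big(M_{t_k}+H\sum_{j<k}\ell_j\zeta_j\Big).
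$$

By (15) with $p=0$, $\zeta_k$ is bounded. The vector $\Xi_k=(\zeta_k,\chi_k)$ satisfies

$$
\Xi_{k+1}=(I-\beta_k\mathcal A)\Xi_k+\mathcal B\,\frac{M_{t_{k+1}}-M_{t_k}}{t_{k+1}},\qquad\mathcal A=\begin{pmatrix}GH&0\\-H&I\end{pmatrix},\quad\mathcal B=\begin{pmatrix}-G\\I\end{pmatrix}.
$$

By (9), $\Lambda_k=t_k\mathbb E[\Xi_k\Xi_k^T]$ obeys

$$
\Lambda_{k+1}=(1-\beta_k)^{-1}(I-\beta_k\mathcal A)\Lambda_k(I-\beta_k\mathcal A)^T+\beta_k\big(\mathcal BU\mathcal B^T+o(1)\big).
$$

Direct substitution using (6) shows that

$$
\Lambda=\begin{pmatrix}V_G&(H^{-1}-G)\Sigma_G\\\Sigma_G(H^{-1}-G)^T&\Sigma_G\end{pmatrix}
$$

solves $(\mathcal A-\frac12I)\Lambda+\Lambda(\mathcal A-\frac12I)^T=\mathcal BU\mathcal B^T$. The eigenvalues of $\mathcal A$ have real parts above $\kappa'$. In a Lyapunov norm for $\mathcal A$, the difference $\Lambda_k-\Lambda$ therefore eventually contracts by the factor $(1-\beta_k)^{2\kappa-1}$, up to an added term $o(\beta_k)$. Hence $\Lambda_k\to\Lambda$ uniformly on $\mathcal U$. In particular, $\|\zeta_k\|_2=O(t_k^{-1/2})$.

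Unrolling the recursion gives $\sqrt{t_k}\,\zeta_k=\sum_{s<t_k}A_{k,s}(M_{s+1}-M_s)$, with deterministic matrices satisfying $\|A_{k,s}\|\le Ct_k^{1/2-\kappa}s^{\kappa-1}$. Thus $\max_s\|A_{k,s}\|\to0$ and $\sum_s\|A_{k,s}\|^2\le C$.

The conditional covariance of $M_{s+1}-M_s$ is a bounded function of a geometrically mixing chain. Each entry of the summed conditional covariance therefore has variance at most $C\sum_s\|A_{k,s}\|^4\to0$, and the sum converges in probability to $V_G$. A martingale array with uniformly vanishing increments and such a constant limit is asymptotically normal [18, Corollary 3.1]. Hence $\sqrt{t_k}\,\zeta_k\Rightarrow\mathcal N(0,V_G)$.

### D.2 Comparison with UD-SGD

Let $k(n)$ be the block containing $n$. Take $m=\lfloor n^\eta\rfloor$ with $0<3\eta\kappa<\kappa-\frac12$, and let $k_0$ be the first block with $t_{k_0}\ge m^3$. On $\mathcal E_m$, all blocks $k\ge k_0$ are active. On that event, put

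$$
\tilde z_k=z_k-\theta^*-Gq_k/t_k=\Delta_{t_k}+O(h_k).
$$

Substitute (17) into (5). The term $q_{k+1}$ cancels, and $q_k/t_k-q_k/t_{k+1}=O(\beta_kh_k)$. This leaves

$$
\tilde z_{k+1}=(I-\beta_kGH)\tilde z_k-G\,\frac{M_{t_{k+1}}-M_{t_k}}{t_{k+1}}+\beta_kr'_k.
$$

By (14) and $h_k=o(t_k^{-1/2})$, we have $\|r'_k\|\le\varepsilon_m(\|\tilde z_k\|+t_k^{-1/2})$ for a deterministic sequence $\varepsilon_m\to0$.

Let $\phi_k$ be the $L^2$ norm of $|\tilde z_k-\zeta_k|\mathbf 1_{\mathcal E_m}$. The martingale terms cancel pathwise in this difference, so

$$
\phi_{k+1}\le(1-\kappa'\beta_k+C\varepsilon_m\beta_k)\phi_k+C\varepsilon_m\beta_kt_k^{-1/2}.
$$

For large $m$, the first factor is at most $(1-\beta_k)^\kappa$. Since $\phi_{k_0}\le C$, (15) gives

$$
\phi_{k(n)}\le C(m^3/n)^\kappa+C\varepsilon_mn^{-1/2}=o(n^{-1/2}).
$$

On $\mathcal E_m$, we have $\theta^i_n-\theta^*=\tilde z_{k(n)}+O(h_{k(n)})$. The complement has probability $o(1/n)$, and $\theta^i_n$ and $\zeta_k$ are bounded. Therefore

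$$
\|\theta^i_n-\theta^*-\zeta_{k(n)}\|_2=o(n^{-1/2})\quad\text{for every }i.
$$

This gives the CLT, the limit $n\mathbb E[\Delta_n\Delta_n^T]\to V_G$, and $B_n=O(1)$. Summing the same estimate over time gives $\|Z_n-t_{k(n)}\chi_{k(n)}\|_2=o(\sqrt n)$. Lemma B.3 then yields $n^{-1}\mathbb E[D_nD_n^T]\to\Sigma_G$. Both limits are uniform on $\mathcal U$ and continuous in the kernel, so the pair is attained. ∎

## E Proof of Proposition 3.4

Take $w\ne0$ with $U_1w=0$, and suppose that $\|\Delta_n\|_2=o(\sqrt{\gamma_n})$. By Lemma B.1, also $\|\theta^i_n-\theta^*\|_2=o(\sqrt{\gamma_n})$ for every $i$. Put $n'=n+\lceil1/\gamma_n\rceil$, so that $n'/n\to1$. Replacing each $\theta^i_s$ by $\theta^*$ in the gradients gives

$$
w^T(\Delta_n-\Delta_{n'})=\sum_{s=n}^{n'-1}\gamma_s\,w^T\big[(S+D)_{s+1}-(S+D)_s\big]+o_{L^2}(\sqrt{\gamma_n}).
$$

By (9) and Lemma 3.1, $w^T(S_s+D_s-M_s)$ is bounded. Summation by parts thus replaces $S+D$ by $M$ at a cost $O(\gamma_n)$. The resulting martingale sum has variance $(1+o(1))\gamma_nw^TUw$, and $w^TUw>0$. But the left side is $o(\sqrt{\gamma_n})$ in $L^2$, a contradiction. ∎

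## F Proof of Theorem 3.5

### F.1 Perturbing the followers

With $e_j$, $\varphi_j$ and $g_j$ computed at $P$, define for small $\lambda\in\mathbb R^d$

$$
P^\lambda_j(x,y)=P_j(x,y)\big(1+\lambda^Te_j(x,y)/N\big).
$$

These are kernels because $\sum_yP_j(x,y)e_j(x,y)=0$. By stationarity and the Poisson equation,

$$
\mathbb E_{\pi^\lambda_j}[g_j]=\mathbb E_{\pi^\lambda_j}[(P^\lambda_j-P_j)\varphi_j]=U_j\lambda/N+o(\|\lambda\|).
$$

Differentiating the equation that defines the minimizer gives $\partial_\lambda\theta^*(0)=-H^{-1}U$.

Let $\mathcal L_s$ be the gradient in $\lambda$ of the log-likelihood of the followers' samples before time $s$. Under $P^\lambda$, both $\mathcal L_s$ and the process $M_s$ built from $P^\lambda$ are martingales. Their increments are continuous in $\lambda$ and agree at $\lambda=0$. Hence $\sup_ss^{-1/2}\|\mathcal L_s-M_s\|_2\to0$ as $\lambda\to0$.

Neither the strategy nor the law of the seed and the matrices depends on $\lambda$. Differentiating a finite sum over follower paths, and using $\mathbb E_\lambda\mathcal L_s=0$, gives

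$$
\partial_\lambda\,\mathbb E_\lambda[\Delta_s]=\mathbb E_\lambda[\Delta_s\mathcal L_s^T]-\partial_\lambda\theta^*(\lambda).\tag{19}
$$

### F.2 Correlation with the followers' noise

Fix $\tau\ge1$ and let $\mathcal C_n=[-\tau/\sqrt n,\tau/\sqrt n]^d$. Let $\bar{\mathbb E}$ denote $\mathbb E_\lambda$ averaged uniformly over $\lambda\in\mathcal C_n$. Below, $o(1)$ refers to $n\to\infty$ with $\tau$ fixed, and constants in $O(\cdot)$ do not depend on $\tau$. On $\mathcal C_n$, the matrices $H$ and $U$ differ from their values at $P$ by $o(1)$, which we absorb in the error terms.

We have $\mathcal C_n\subset\mathcal C_s$ for $s\le n$. By Definition 2.7, there is $s_0=s_0(\tau)$ such that

$$
\|\Delta_s\|_2\le\big(1+\sqrt{\operatorname{tr}V}\big)s^{-1/2}\qquad(s_0\le s\le n,\ \lambda\in\mathcal C_n).\tag{20}
$$

In particular, $B_n$ is bounded on $\mathcal C_n$ for fixed $\tau$. Definition 2.7 and Lemma B.3 then give

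$$
s\,\mathbb E_\lambda[\Delta_s\Delta_s^T]\to V,\qquad s^{-1}\mathbb E_\lambda[Z_sZ_s^T]\to\Sigma\tag{21}
$$

as $s\to\infty$, uniformly over $n\ge s$ and $\lambda\in\mathcal C_n$.

Average (19) over $\mathcal C_n$, integrating each partial derivative along its own coordinate. By (20), the left side averages to $O(\tau^{-1}\sqrt{n/s})$. Hence, uniformly for $s_0\le s\le n$,

$$
\bar{\mathbb E}[H\Delta_sM_s^T]=-U+O(\tau^{-1}\sqrt{n/s})+o(1).\tag{22}
$$

Since $\Delta_u$ is $\mathcal F_u$-measurable, the martingale property gives

$$
\bar{\mathbb E}[Z_sM_s^T]=\bar{\mathbb E}[M_sM_s^T]+\sum_{u<s}\bar{\mathbb E}[H\Delta_uM_u^T].
$$

By (9) and (22), the leading terms $sU$ and $-sU$ cancel. What remains is $O(\tau^{-1}\sqrt{ns})+s\cdot o(1)$, plus a term bounded by a constant depending on $\tau$. Using $\frac1n\sum_{s<n}\sqrt{n/s}\le2$, we obtain

$$
\begin{aligned}
\frac1n\sum_{s<n}\bar{\mathbb E}[H\Delta_sM_s^T]&=-U+O(\tau^{-1})+o(1),\\
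\frac1n\sum_{s<n}\frac1s\,\bar{\mathbb E}[Z_sM_s^T]&=O(\tau^{-1})+o(1).
\end{aligned}\tag{23}
$$

### F.3 A matrix inequality

Put $Q_n=-\frac1n\sum_{s<n}\bar{\mathbb E}[H\Delta_sZ_s^T]$. By (21) and Cauchy–Schwarz, $\limsup_n\|Q_n\|$ is bounded independently of $\tau$.

In the identity $Z_{s+1}=Z_s+H\Delta_s+(M_{s+1}-M_s)$, the last term is orthogonal to the first two. Take second moments, sum over $s<n$, and divide by $n$. By (9) and (21),

$$
\Sigma=U-Q_n-Q_n^T+o(1).\tag{24}
$$

Now consider the $2d$-dimensional vectors

$$
v_s=\big(\sqrt s\,H\Delta_s+M_s/\sqrt s,\ \ -Z_s/\sqrt s\big).
$$

By (9), (21) and (23),

$$
0\preceq\frac1n\sum_{s<n}\bar{\mathbb E}[v_sv_s^T]=\begin{pmatrix}HVH-U&Q_n\\Q_n^T&\Sigma\end{pmatrix}+O(\tau^{-1})+o(1).
$$

Take limit points, first as $n\to\infty$ and then as $\tau\to\infty$. Together with (24), this gives a matrix $Q$ with

$$
Q+Q^T=U-\Sigma,\qquad\begin{pmatrix}HVH-U&Q\\Q^T&\Sigma\end{pmatrix}\succeq0.\tag{25}
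$$

### F.4 Identifying the gain

If $\Sigma w=0$, positivity in (25) forces $Qw=0$. The first identity in (25) then gives $w^TUw=0$, so $w=0$. Hence $\Sigma\succ0$.

Set $K=I+Q\Sigma^{-1}$ and $G=H^{-1}K$. Then

$$
(K-\tfrac12I)\Sigma+\Sigma(K-\tfrac12I)^T=\Sigma+Q+Q^T=U.
$$

For a left eigenvector $w^*K=\xi w^*$, this gives $(2\operatorname{Re}\xi-1)\,w^*\Sigma w=w^*Uw>0$. So $G$ is stable and $\Sigma=\Sigma_G$. Finally, the Schur complement in (25) and identity (7) give

$$
HVH\succeq U+Q\Sigma^{-1}Q^T=U+(K-I)\Sigma(K-I)^T=HV_GH.\qquad∎
$$

## G Limitations

1. The results are asymptotic for fixed $N$. The leader's influence per step is of order $1/N$, so the transient may be long in a large network.
2. Assumptions 2.1 and 2.4 are stronger than the local strong convexity and pathwise boundedness used in [1]. We use them to control second moments.
3. The condition $U_1\succ0$ requires more data points than parameters. By Proposition 3.4, this restriction is inherent in the problem.
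4. The optimal constant needs $G=H^{-1}$. The rate $n^{-1/2}$ needs only a lower bound on $\mu$.
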